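# The Worst-Case Regret of Thompson Sampling in Online Selection of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Leung and Farnia (2025) treat the choice among generative models as a bandit problem scored by the Fréchet Distance (FD) or the Inception Score (IS). They prove regret bounds of $\widetilde O(T^{3/4})$ and $\widetilde O(\sqrt T)$ for upper confidence bound algorithms, and propose Thompson sampling as a next step. In this work, we determine how far that step can go. If a generator is described by $D\ge5$ parameters, Thompson sampling with any fixed prior of positive continuous density has worst-case regret $\Theta(T^{1-2/D})$. For FD in dimension $d$, the exponent is $1-4/(d(d+3))$, which exceeds $3/4$ as soon as $d\ge3$. The cause is that among generators within $o(T^{-2/D})$ of the perfect score, the algorithm commits to one chosen asymptotically uniformly at random. For almost every real-data distribution, the FD lower bound also holds for priors without a density, under a mild support condition. Finally, we find how much burn-in, or how strong a reweighting of the prior, is necessary and sufficient to reach the optimal exponent $1/2$.

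## 1 INTRODUCTION

Generative models are usually ranked by scores such as the Fréchet Inception Distance (Heusel et al., 2017) and the Inception Score (Salimans et al., 2016). Computing these scores offline spends many samples on models that are later discarded. Hu et al. (2025) therefore allocate samples online, treating each model as an arm of a bandit. Their algorithms, FD-UCB and IS-UCB, need a confidence bonus derived separately for each score.

Their paper leaves open the use of *Thompson sampling* (TS). TS draws a parameter for each generator from its posterior and queries the generator whose draw scores best. It needs no bonus, and both scores come with conjugate priors. Since TS has regret $\widetilde O(\sqrt T)$ in ordinary bandits, one might expect it to improve on the $\widetilde O(T^{3/4})$ bound for FD-UCB.

We show that it does worse. Both scores are optimized at a single point of a $D$-dimensional parameter space. Suppose the leading generator has been sampled $t$ times and is within $\Delta$ of the perfect score. Its draws are then within about $\Delta+1/t$ of that score. To be queried, a neglected generator must draw from a ball of radius about $(\Delta+1/t)^{1/2}$, which has probability of order $(\Delta+1/t)^{D/2}$. The sum of these probabilities stays bounded until $t\approx\Delta^{-D/2}$. Even a perfect generator can therefore be ignored for that long.

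We prove that such a leader does emerge, that it is uniformly distributed among nearly perfect generators, and that no other effect causes regret of larger order. The table gives the resulting rates in fixed dimension.

| Algorithm | FD, dimension $d\ge2$ | IS, $d\ge6$ classes |
|---|---|---|
| FD-UCB and IS-UCB (Hu et al., 2025) | $\widetilde O(T^{3/4})$ | $\widetilde O(\sqrt T)$ |
| TS, any standard prior | $\Theta(T^{1-4/(d(d+3))})$ | $\Theta(T^{1-2/(d-1)})$ |
| TS, reweighted prior | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(\sqrt T)$ |
| Any algorithm | $\Omega(\sqrt T)$ | $\Omega(\sqrt T)$ |

Our contributions are:

- Proving that TS selects uniformly at random among generators within $o(T^{-2/D})$ of the perfect score, and that this scale is sharp.
- Determining its worst-case regret up to constants for every standard prior, and up to logarithms for every burn-in length and a family of reweighted priors.
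- Extending the FD lower bound to discrete and singular priors that do not depend on the real data.
- Constructing an explicit example in dimension 2048 in which a burn-in of 50,000 samples per model does not prevent the failure.

## 2 RELATED WORK

**Online selection of generative models.** We use the framework of Hu et al. (2025). Weinberger and Yemini (2023) study bandits with entropy rewards. Rezaei et al. (2025) and Dibaei Nia and Farnia (2026) select mixtures of generators. The latter prove $\widetilde O(\sqrt T)$ FD regret for a greedy rule when the best mixture lies in the interior of the simplex. Our benchmark is the best single model.

**Estimation of the scores.** Plug-in estimates of FD and IS have a model-dependent bias (Bińkowski et al., 2018; Chong and Forsyth, 2020). Chen et al. (2026) give a sample-optimal FD estimator for Gaussians. Its $n^{-1/2}$ rate can be used in a UCB rule, so we do not claim the exponent $1/2$ itself as new. That posteriors for a squared norm can be badly misplaced in high dimension goes back to Stein (1959).

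**Guarantees for Thompson sampling.** Agrawal and Goyal (2013) prove $\widetilde O(\sqrt T)$ regret for mean rewards. Our upper bound uses their device of charging mistakes to the reciprocal of the probability of an optimistic draw. For non-linear objectives, Chang and Tan (2022) and Chang (2026) prove asymptotic optimality of Dirichlet-based TS on each fixed instance. Those results do not control the worst case over instances.

**Failures of Thompson sampling.** The closest work is by Zhang and Combes (2021), on Bernoulli combinatorial semi-bandits with uniform priors. They construct examples, including one with a product reward, in which TS waits exponentially long in the dimension and has almost linear worst-case regret. They also show that a fixed amount of forced exploration does not help. The observation that high-dimensional draws are rarely optimistic is the starting point of their work and of ours. To our knowledge, the matching upper bound, the treatment of general priors, the uniform limit law and the sharp dependence on burn-in are new.

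Honda and Takemura (2014) and Liu and Li (2016) study other forms of prior sensitivity, and Zhang (2022) repairs TS by favoring optimistic parameters. Our proof that one generator eventually receives every query parallels Rubin's theorem on reinforced urns (Davis, 1990). Here the reinforcement depends on noisy data, and we use a different argument.

## 3 PRELIMINARIES

### 3.1 Inception Score

Let $p_{Y|x}$ be the distribution over $d$ classes that a classifier assigns to an image $x$, and let $H$ denote entropy. For a generated image $X$,
$$\mathrm{IS}=\exp\{H(\mathbb E\,p_{Y|X})-\mathbb E\,H(p_{Y|X})\}.$$

### 3.2 Fréchet Distance

Let the embedded real data have known mean $\mu_{\rm r}\in\mathbb R^d$ and covariance $\Sigma_{\rm r}\succ0$. A generator whose embeddings have mean $\mu$ and covariance $\Sigma$ has
$$\mathrm{FD}=\|\mu-\mu_{\rm r}\|^2+\mathrm{Tr}\big[\Sigma+\Sigma_{\rm r}-2(\Sigma_{\rm r}^{1/2}\Sigma\Sigma_{\rm r}^{1/2})^{1/2}\big].$$

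## 4 THOMPSON SAMPLING FOR ONLINE SELECTION OF GENERATIVE MODELS

There are $G\ge2$ generators. Generator $g$ produces i.i.d. observations from $P_{\theta_g}$, a member of an exponential family with natural parameter space $\Theta\subset\mathbb R^D$. The loss $\ell(\theta)\ge0$ is the distance of the score from its best possible value, which is attained at $\theta_\star$. We write $\Delta_g=\ell(\theta_g)-\min_h\ell(\theta_h)$.

> **Algorithm 1: Thompson sampling**
>
> **Require:** prior $\pi$ on $\Theta$, likelihood power $\lambda\in(0,1]$, burn-in $N\ge0$.
>
> 1. Collect $N$ observations from each generator.
> 2. For $t=1,\dots,T$:
>    - Independently for each $g$, draw $\widetilde\theta_g$ from the law proportional to $\pi(d\theta)\prod_xp_\theta(x)^\lambda$, where $x$ ranges over the observations of $g$.
>    - Pick $g_t\in\arg\min_g\ell(\widetilde\theta_g)$, breaking ties uniformly.
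>    - Collect one observation from $g_t$.

Exact TS has $\lambda=1$, and $\lambda<1$ inflates the posterior variance. A fixed batch size is covered by treating each batch as one observation. Including the cost of burn-in,
$$\mathrm{Regret}(T)=N\sum_g\Delta_g+\sum_{t=1}^T\Delta_{g_t}.$$
Fix a compact set $\mathcal K\subset\Theta$ with $\theta_\star$ in its interior. The worst-case regret is
$$\mathcal R(T,N)=\sup_{\theta_1,\dots,\theta_G\in\mathcal K}\mathbb E\,\mathrm{Regret}(T).$$

**Definition 1 (Order of a prior).** A probability measure on $\Theta$ has *order* $\alpha\in(2,D]$ if it has a density $\omega(\theta)\|\theta-\theta_\star\|^{\alpha-D}$, where $\omega$ and $1/\omega$ are bounded on compact subsets of $\Theta$. A prior of order $D$ is *standard*.

Every prior with a positive continuous density is standard. This includes all normal-inverse-Wishart priors, even those centered at the real data, and all Dirichlet priors. If $\pi_0$ is standard, then for both scores the reweighted prior
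$$\pi(d\theta)\propto\ell(\theta)^{-(D-\alpha)/2}\,\pi_0(d\theta)\tag{1}$$
has order $\alpha$, by (4) below.

Constants $c,C>0$ may change from line to line. They may depend on the family, $\ell$, $\pi$, $\lambda$, $\mathcal K$ and $G$. They never depend on $N$, $T$ or the instance.

## 5 FRÉCHET DISTANCE-BASED THOMPSON SAMPLING

As in the analysis of FD-UCB, the embeddings are Gaussian with unknown mean and covariance. We take $d\ge2$, so that $D=d(d+3)/2\ge5$. The loss is $\ell=\mathrm{FD}$, and $\theta_\star$ corresponds to $(\mu_{\rm r},\Sigma_{\rm r})$. The proofs are in Appendix A.

**Theorem 1 (Selection is uniformly random).** *Fix $N$ and a prior of order $\alpha$. For every $\varepsilon>0$ there are $a>0$ and $t_0$ with the following property. If $T>t_0$ and $\max_g\ell(\theta_g)\le aT^{-2/\alpha}$, then every generator $g$ satisfies*
$$\mathbb P\big(g_t=g\text{ for all }t_0<t\le T\big)\ge\frac1G-\varepsilon.$$

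Thus TS commits after a number of steps that does not grow with $T$. It is almost as likely to commit to the worst generator as to the best.

**Theorem 2 (Regret of Thompson sampling).** *For a prior of order $\alpha$, all $T\ge2$ and all $0\le N\le T$,*
$$\mathcal R(T,N)\ge c\left[N+\sqrt T+\Big(\frac T{N+1}\Big)^{1-2/\alpha}\right],$$
$$\mathcal R(T,N)\le C\left[N+\sqrt T\log^DT+\Big(\frac T{N+1}\Big)^{1-2/\alpha}\log(N+2)\right].$$
*The lower bound $c\sqrt T$ holds for every algorithm. In particular, for a standard prior and fixed $N$,*
$$\mathcal R(T,N)=\Theta\big(T^{1-2/D}\big).$$

**Remark 1 (The scale in Theorem 1 is sharp).** Take a standard prior and fixed $N$. If every suboptimal generator has gap at least $xT^{-2/D}$, Theorem 2 bounds the expected fraction of suboptimal picks by $O(1/x)$.

**Remark 2 (Two repairs).** With a standard prior, regret $\widetilde O(\sqrt T)$ requires a burn-in of $T^{(D-4)/(2D-4)}$ samples, up to logarithms, and that many suffice. A logarithmic burn-in, as in FD-UCB, leaves the exponent unchanged. Alternatively, multiplying the prior density by $\mathrm{FD}^{-(D-4)/2}$, as in (1), gives regret $\widetilde O(\sqrt T)$ without burn-in or knowledge of $T$. No weaker power of FD does so.

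The second repair places a singularity at the real-data distribution. The next result shows that irregular priors chosen without knowing that distribution do not help. Write $B(\eta,\rho)$ for the closed ball of radius $\rho$ about $\eta$.

**Theorem 3 (Priors that ignore the real data).** *Let $\pi$ be any probability measure on $\Theta$. Suppose that for each compact subset of $\Theta$ there is a $C$ such that*
$$\pi(B(\eta,\rho))\ge e^{-C/\rho^2}\tag{2}$$
*for all $\eta$ in the subset and all $\rho\le1$. Then, for Lebesgue-almost every $(\mu_{\rm r},\Sigma_{\rm r})$ and every fixed $N$, we have $\mathcal R(T,N)=\Omega(T^{1-2/D})$.*

Condition (2) allows discrete and singular priors. It serves only to make the posterior contract at rate $n^{-1/4}$.

## 6 INCEPTION SCORE-BASED THOMPSON SAMPLING

TS needs a likelihood for the classifier's outputs. Let $q_1,\dots,q_d$ be known, linearly independent class distributions. A generator produces an image with $p_{Y|x}=q_j$ with unknown probability $p_j>0$, so
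$$\mathrm{IS}(p)=\exp\Big\{H\Big(\sum_jp_jq_j\Big)-\sum_jp_jH(q_j)\Big\}.$$
We assume that the maximizer over the simplex has positive coordinates, and set $\ell=\max\mathrm{IS}-\mathrm{IS}$. The assumption holds for one-hot and for label-smoothed outputs, where the maximizer is uniform.

**Theorem 4 (Regret under IS).** *For $d\ge4$, Theorems 1 and 2 hold in this model with $D=d-1$, with the final assertion of Theorem 2 requiring $d\ge6$. In particular, for $d\ge6$, TS with any Dirichlet prior and fixed burn-in has worst-case regret $\Theta(T^{1-2/(d-1)})$.*

The proof is in Appendix B. With the 1000 ImageNet classes, the exponent is about $0.998$.

## 7 AN EXAMPLE AT THE SCALE OF FID

The constants above depend on the dimension, and the hard instances are nearly perfect generators. The following example has explicit constants and uses generators far from the real data. It is a counterpart for TS of the ranking reversal that Bińkowski et al. (2018) found for plug-in FID.

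**Proposition 1 (Failure after a long burn-in).** *Let $d\ge2$, $N\ge d+1$, $\mu_{\rm r}=0$ and $\Sigma_{\rm r}=I$. Run Algorithm 1 with $\lambda=1$ and the improper independence Jeffreys prior $(\det\Sigma)^{-(d+1)/2}d\mu\,d\Sigma$. There are two Gaussian generators with*
$$\mathrm{FD}_2-\mathrm{FD}_1\ge\frac{d(d-1)}{4(N-1)}$$
*such that, for every $T$,*
$$\mathbb P(g_t=1\text{ for some }t\le T)\le2T\exp\Big(-\frac{d(d-1)^2}{256(N-1)}\Big).$$

The proof is in Appendix C. For $d=2048$ and $N=50{,}000$, the gap exceeds 20, about one percent of either score. The probability that the better generator is queried again within $T$ steps is at most $2Te^{-670}$.

## 8 CONCLUSION

With standard priors, Thompson sampling does not improve the worst-case guarantees of FD-UCB and IS-UCB. Its regret exponent is exactly $1-2/D$, and among nearly perfect generators it commits at random. A polynomial burn-in or a singular reweighting of the prior restores the exponent $1/2$. Our matching bounds concern fixed dimension, and their constants may be exponentially large in $D$. They do not cover priors or likelihood powers tuned to $T$, or nonparametric models of the classifier's outputs.

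## References

- Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*.
- Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.
- Bińkowski, M., Sutherland, D. J., Arbel, M. and Gretton, A. (2018). Demystifying MMD GANs. *ICLR*.
- Chang, J. Q. L. (2026). Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191.
- Chang, J. Q. L. and Tan, V. Y. F. (2022). A unifying theory of Thompson sampling for continuous risk-averse bandits. *AAAI*.
- Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Sample-optimal estimation of the Fréchet Inception Distance. arXiv:2610.07114.
- Chong, M. J. and Forsyth, D. (2020). Effectively unbiased FID and Inception Score and where to find them. *CVPR*.
- Davis, B. (1990). Reinforced random walk. *Probability Theory and Related Fields*, 84.
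- Dibaei Nia, B. and Farnia, F. (2026). Mixture-Greedy for online generative model selection: Is UCB necessary in diversity-aware multi-armed bandits? arXiv:2603.21716.
- Heusel, M. et al. (2017). GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*.
- Honda, J. and Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*.
- Hu, X., Leung, H.-f. and Farnia, F. (2025). A multi-armed bandit approach to online selection and evaluation of generative models. *AISTATS*. arXiv:2406.07451.
- Liu, C.-Y. and Li, L. (2016). On the prior sensitivity of Thompson sampling. *ALT*.
- Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22.
- Rezaei, P., Farnia, F. and Li, C. T. (2025). Be more diverse than the most diverse: Optimal mixtures of generative models via Mixture-UCB bandit algorithms. *ICLR*.
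- Salimans, T. et al. (2016). Improved techniques for training GANs. *NeurIPS*.
- Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. *Annals of Mathematical Statistics*, 30.
- Weinberger, N. and Yemini, M. (2023). Multi-armed bandits with self-information rewards. *IEEE Transactions on Information Theory*, 69.
- Zhang, R. and Combes, R. (2021). On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*.
- Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4.

## A PROOFS IN SECTION 5: FD-BASED SELECTION

### A.1 Setting and Notation

The proofs of Theorem 1 and of the two bounds in Theorem 2 use only $D\ge3$ and the following properties.

- **(P1)** The densities $p_\theta(x)=\exp(\langle\theta,\phi(x)\rangle-A(\theta))$ form a minimal exponential family with open natural parameter space $\Theta$. Thus $\Theta$ is convex, $\nabla^2A\succ0$, and $\nabla A$ is a diffeomorphism onto an open set.
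- **(P2)** The loss $\ell\ge0$ is $C^2$. Its only critical point is $\theta_\star$, where $\ell=0$ and $\nabla^2\ell\succ0$. It is bounded away from zero outside each neighborhood of $\theta_\star$.

Nondegenerate Gaussians satisfy (P1). For (P2), put $Q=\Sigma_{\rm r}^{-1/2}(\Sigma_{\rm r}^{1/2}\Sigma\Sigma_{\rm r}^{1/2})^{1/2}\Sigma_{\rm r}^{-1/2}\succ0$. Then $\Sigma=Q\Sigma_{\rm r}Q$, so $\theta\mapsto(\mu,Q)$ is a diffeomorphism. In these coordinates,
$$\mathrm{FD}=\|\mu-\mu_{\rm r}\|^2+\mathrm{Tr}[(Q-I)\Sigma_{\rm r}(Q-I)]$$
is a positive definite quadratic form, which gives (P2).

**Local geometry.** Translate so that $\theta_\star=0$. Let $\mathcal K_j$ be the closed $jr_0$-neighborhood of $\mathcal K$, where $r_0\in(0,1]$ is chosen so that $\mathcal K_2\subset\Theta$ and $B(0,r_0)\subset\mathcal K$. Write
$$\mathrm{KL}(\eta,\theta)=A(\theta)-A(\eta)-\langle\nabla A(\eta),\theta-\eta\rangle.$$
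For $\eta\in\mathcal K_1$, compactness and convexity give
$$\mathrm{KL}(\eta,\theta)\ge c\min\{\|\theta-\eta\|^2,1\}\ \text{ on }\Theta,\qquad \mathrm{KL}(\eta,\theta)\le C\|\theta-\eta\|^2\ \text{ on }B(\eta,r_0).\tag{3}$$
Property (P2) gives
$$\min\{\ell(\theta),1\}\asymp\min\{\|\theta\|^2,1\}\ \text{ on }\Theta,\qquad\|\nabla\ell(\theta)\|\ge c\|\theta\|\ \text{ on }\mathcal K_2.\tag{4}$$
The first two derivatives of $\ell$ are bounded on $\mathcal K_2$.

**Prior mass.** Let $\pi$ have order $\alpha$, let $\eta\in\mathcal K_1$, and put $v(\eta,\rho)=\rho^D(\|\eta\|+\rho)^{\alpha-D}$. Since $\alpha\le D$, we have $v(\eta,\rho)\le\rho^\alpha$, and $v(\eta,R)\le(R/\rho)^Dv(\eta,\rho)$ for $R\ge\rho$. Also $v(\eta,\rho)\ge c$ for $\rho\ge r_0$. Moreover,
$$\pi(B(\eta,\rho))\le Cv(\eta,\rho)\quad(\rho>0),\qquad\pi(B(\eta,\rho))\ge cv(\eta,\rho)\quad(\rho\le r_0).\tag{5}$$
To see this, let $\rho\le r_0$. The density on the ball is at least $c(\|\eta\|+\rho)^{\alpha-D}$. A matching upper bound on the density holds if $\|\eta\|\ge2\rho$. Otherwise, integrate $\|\theta\|^{\alpha-D}$ over $B(0,3\rho)$.

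By (4) and (5), $\pi(\ell\le x)\asymp\min\{x,1\}^{\alpha/2}$.

**Probability space.** Give each generator an infinite i.i.d. sequence $X_{g,1},X_{g,2},\dots$, revealed in order. Let $n_g(t)$ be its number of observations after step $t$, so $n_g(0)=N$. Let $\mathcal F_t$ be generated by all the complete sequences and by the algorithm's internal randomness up to step $t$.

Put $S_{g,m}=\sum_{i\le m}(\phi(X_{g,i})-\nabla A(\theta_g))$. The maximum likelihood estimate $\widehat\theta_{g,m}$, when it exists, solves $\nabla A(\widehat\theta_{g,m})=\nabla A(\theta_g)+S_{g,m}/m$. Let $\pi_{g,m}$ be the law from which Algorithm 1 draws after $m$ observations. It is well defined almost surely by Fubini's theorem and $\lambda\le1$. When the estimate exists,
$$\pi_{g,m}(d\theta)\propto e^{-\lambda m\,\mathrm{KL}(\widehat\theta_{g,m},\theta)}\pi(d\theta).$$

**Probability of a pick.** Define
$$\Lambda_{g,m}=\sup_{x>0}\frac{\pi_{g,m}(\ell\le x)}{\min\{x,1\}^{\alpha/2}},\qquad M_{g,m}=\int\min\{\ell,1\}^{\alpha/2}\,d\pi_{g,m}.$$
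Each $\Lambda_{g,m}$ is finite almost surely, because $\pi(\ell\le x)\le Cx^{\alpha/2}$ and the likelihood is bounded near $0$. For $g$ to be picked, its draw must be at least as good as that of any $h\ne g$. Conditioning on the draw of $h$ gives
$$\mathbb P(g_t=g\mid\mathcal F_{t-1})\le\Lambda_{g,n_g(t-1)}\,M_{h,n_h(t-1)}.\tag{6}$$

**Typical sequences.** We use Lemmas 2–4, which are proved in Appendix A.6. Fix $\gamma\in(1/\alpha,1/2)$. For $\kappa\ge1$ and $n\ge\kappa^2/r_0^2$, define
$$\mathcal H_g=\big\{\|\widehat\theta_{g,m}-\theta_g\|\le\kappa n^{-1/2}(n/m)^\gamma\text{ for all }m\ge n\big\}.$$
Applying Lemma 2 to each block $[2^jn,2^{j+1}n)$ gives
$$\mathbb P(\mathcal H_g^c)\le\sum_{j\ge0}C\exp\big(-c\kappa^22^{j(1-2\gamma)}\big).$$
This tends to zero as $\kappa\to\infty$, uniformly in $n$. If $\|\theta_g\|\le r\le r_0$, then on $\mathcal H_g$ Lemma 3(b) gives
$$M_{g,m}\le Cr^\alpha+C\kappa^\alpha n^{-\alpha/2}(n/m)^{\alpha\gamma}\qquad(m\ge n).\tag{7}$$

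### A.2 A Generator That Falls Behind

Let $E_g(n)$ be the event that, for some $t\ge0$, we have $n_g(t)=n$ and $\max_{h\ne g}n_h(t)\ge n$. The next lemma shows that a perfect generator in this position may never triple its sample count, with a probability that does not decay in $n$.

**Lemma 1 (Abandonment at every scale).** *For every $\varepsilon>0$ there are $w>0$ and $n_0$, independent of $N$, with the following property. Suppose that $n\ge\max\{n_0,N\}$, $\theta_g=0$, $\max_h\|\theta_h\|\le r$, $T\ge1$ and $Tr^\alpha\le n^{1-\alpha/2}$. Then*
$$\mathbb P\big(E_g(n),\ n_g(T)<3n\big)\ge w\big(\mathbb P(E_g(n))-\varepsilon\big).$$

*Proof.* We choose $\kappa$, then $L\ge2\kappa$, and then $w$ and $n_0$. The constants $c,C$ do not depend on these choices. For large $n_0$, the hypothesis implies $r\le r_0$.

**(1) An unlucky block of observations.** Put
$$F=E_g(n)\cap\{\|S_{g,n}\|\le\kappa\sqrt n\}\cap\bigcap_{h\ne g}\mathcal H_h.$$
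By Chebyshev's inequality and the bound on $\mathbb P(\mathcal H_h^c)$, we can choose $\kappa$ so that $\mathbb P(F)\ge\mathbb P(E_g(n))-\varepsilon$. Let
$$W=\{L\sqrt n<\|S_{g,m}-S_{g,n}\|<2L\sqrt n\text{ for all }2n\le m\le3n\}.$$
The event $W$ depends only on the observations of $g$ after the $n$-th, and $F$ does not depend on them. So $F$ and $W$ are independent.

The continuous paths $f$ with $f(0)=0$ and $L<\|f(s)\|<2L$ on $[1,2]$ form a nonempty open set. Brownian motion with covariance $\nabla^2A(0)\succ0$ gives this set positive probability. By Donsker's theorem, there is $w=w(L)>0$ with $\mathbb P(W)\ge2w$ for all large $n$.

On $F\cap W$, for $2n\le m\le3n$,
$$\frac L{6\sqrt n}\le\frac{\|S_{g,m}\|}m\le\frac{2L}{\sqrt n}.$$
For large $n$ this implies $cL/\sqrt n\le\|\widehat\theta_{g,m}\|\le r_0$. Lemma 3(c) then gives $\Lambda_{g,m}\le CL^{-\alpha}n^{\alpha/2}$.

**(2) The block is rarely crossed.** Let
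$$J_t=F\cap W\cap\{2n\le n_g(t-1)<3n\}.$$
This event belongs to $\mathcal F_{t-1}$, since $E_g(n)$ is decided once the count of $g$ exceeds $n$. On $J_t$, let $m$ be the largest count among the other generators before step $t$. Then $m\ge n$. Counting all observations gives $t\le3n+(G-1)m\le(G+2)m$. By (6) and (7), on $J_t$,
$$\mathbb P(g_t=g\mid\mathcal F_{t-1})\le CL^{-\alpha}\Big(n^{\alpha/2}r^\alpha+\kappa^\alpha\min\{1,(G+2)n/t\}^{\alpha\gamma}\Big).$$
Let $Z=\sum_{t\le T}\mathbf 1\{J_t,\ g_t=g\}$. Since $\alpha\gamma>1$ and $Tn^{\alpha/2}r^\alpha\le n$,
$$\mathbb EZ\le CL^{-\alpha}(1+\kappa^\alpha)\,n\,\mathbb P(F\cap W)\le\frac n2\,\mathbb P(F\cap W)$$
once $L$ is large enough.

On $F\cap W$, the event $n_g(T)\ge3n$ forces $Z=n$. Markov's inequality therefore yields
$$\mathbb P\big(F\cap W,\ n_g(T)<3n\big)\ge\tfrac12\mathbb P(F)\,\mathbb P(W)\ge w\,\mathbb P(F).\qquad\blacksquare$$

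### A.3 Proof of Theorem 1: Selection Is Uniformly Random

Let $\mathbb P_0$ refer to the instance in which every $\theta_h=0$. Say that $g$ *wins* if it is picked at all but finitely many steps of the infinite run.

**(1) Under $\mathbb P_0$, each generator wins with probability $1/G$.** Apply Lemma 1 with $r=0$ and let $T\to\infty$. For large $n$,
$$w\big(\mathbb P_0(E_g(n))-\varepsilon\big)\le\mathbb P_0\big(n\le n_g(\infty)<3n\big).$$
The right side tends to zero as $n\to\infty$. Since $\varepsilon$ is arbitrary, $\mathbb P_0(E_g(n))\to0$.

If two generators are picked infinitely often, then for every $n>N$ the event $E_g(n)$ holds for whichever reaches count $n$ later. This has probability at most $\sum_g\mathbb P_0(E_g(n))$, which tends to zero. So some generator wins almost surely. By symmetry, each wins with probability $1/G$.

**(2) Transfer to nearby instances.** Fix $g$ and let $p=\mathbb P_0(g\text{ wins})$. Set $t_0=2n$ and
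$$J=\{n_g(t_0)\ge n,\text{ and }\Lambda_{h,n_h(t_0)}\le\Lambda\text{ for all }h\ne g\}.$$
When $g$ wins, the other counts are eventually constant, and the corresponding values of $\Lambda_{h,m}$ are finite. We can therefore fix $\Lambda$ so that $\mathbb P_0(J)\ge p-\varepsilon/4$ for all large $n$. Fix $\kappa$ so that $\mathbb P(\mathcal H_g^c)\le\varepsilon/4$ in every instance.

Now take an instance with $r=\max_h\|\theta_h\|\le r_0$. The event $J$ involves at most $N+t_0$ observations per generator. Pinsker's inequality and (3) give
$$\mathbb P(J)\ge\mathbb P_0(J)-Cr\sqrt{N+t_0}.$$

On $J\cap\mathcal H_g\in\mathcal F_{t_0}$, consider the first step after $t_0$ at which $g$ is not picked. Until that step, the other posteriors do not change, and the count of $g$ runs through distinct values $m\ge n$. By (6) and (7), the conditional probability that this step occurs by time $T$ is at most
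$$CG\Lambda\big(Tr^\alpha+\kappa^\alpha n^{1-\alpha/2}\big).\tag{8}$$
Choose $n$ so that the second term contributes at most $\varepsilon/4$.

By (4), for small $a$ the hypothesis of the theorem gives $r^\alpha\le Tr^\alpha\le Ca^{\alpha/2}$. Choose $a$ so that $r\le r_0$ and the first term of (8) and the Pinsker error sum to at most $\varepsilon/4$. Then $g$ is picked throughout $(t_0,T]$ with probability at least $p-\varepsilon$. By step (1), $p=1/G$. $\blacksquare$

### A.4 Proof of Theorem 2: Regret of Thompson Sampling

**(1) Lower bound.** It suffices to obtain each term separately. An instance with a constant gap gives $cN$.

For $\sqrt T$, fix $\theta\ne0$ in the interior of $\mathcal K$ and put $\theta'=\theta+c_1T^{-1/2}\nabla\ell(\theta)$. For a small constant $c_1$, we have $\theta'\in\mathcal K$, $\ell(\theta')-\ell(\theta)\ge c/\sqrt T$ and $2T\,\mathrm{KL}(\theta',\theta)\le1/8$. When all parameters equal $\theta'$, any algorithm picks some generator at most $T/2$ times in expectation. Change that generator's parameter to $\theta$. It is observed at most $2T$ times, so by Pinsker's inequality it is now picked at most $3T/4$ times in expectation. The regret is at least $c\sqrt T$.

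For the last term, take $w,n_0$ from Lemma 1 with $\varepsilon=1/2$.

*Case $N\ge n_0$.* We may assume $T\ge4N$, since otherwise the term is bounded. Set $\theta_1=0$ and give all other parameters norm $r=(N^{1-\alpha/2}/T)^{1/\alpha}$. The event $E_1(N)$ is certain. By Lemma 1, with probability at least $w/2$, generator 1 is picked fewer than $2N\le T/2$ times. The expected regret is therefore at least $cr^2T=c(T/N)^{1-2/\alpha}$.

*Case $N<n_0$.* There are finitely many such $N$. For each, apply Theorem 1 with $\varepsilon=1/(2G)$, taking $\theta_1=0$ and $\ell(\theta_g)=aT^{-2/\alpha}$ for $g\ne1$. For $T\ge2t_0$, the expected regret is at least $aT^{1-2/\alpha}/(4G)$. Smaller $T$ are covered by the bound $c\sqrt T$.

**(2) Upper bound: scales.** Let generator 1 be optimal. Put
$$\delta_*=\frac{\log(N+2)}T\Big(\frac T{N+1}\Big)^{1-2/\alpha},\qquad\delta_0=\delta_*+\frac{\log^DT}{\sqrt T},\qquad\delta_k=2^k\delta_0.$$
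Let $Y_k$ count the steps with $\Delta_{g_t}\ge2\delta_k$. Then
$$\mathrm{Regret}(T)\le CN+2\delta_0T+\sum_{k\ge0}4\delta_kY_k.\tag{9}$$
Only indices with $\delta_k\le\max_{\mathcal K}\ell$ contribute, and these satisfy $k\le C\log T$. Fix one and write $\delta=\delta_k$ and $y=\ell(\theta_1)+\delta$.

Let $m_*=\lceil C_1\delta^{-2}\log T\rceil$, with $C_1$ large. Apply Lemmas 2 and 3(a) with $u=c\delta$, and use the bound on $\nabla\ell$. With probability at least $1-1/T$,
$$\pi_{g,m}\big(|\ell-\ell(\theta_g)|\ge\delta\big)\le1/T\qquad\text{for all }g\text{ and all }m\ge m_*.$$
Each step counted by $Y_k$ is of one of three types.

- **Type I.** The picked generator has fewer than $m_*$ observations. There are at most $Gm_*$ such steps.
- **Type II.** Some generator with at least $m_*$ observations draws a loss at distance at least $\delta$ from its true loss. There are at most $G+1$ such steps in expectation.
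- **Type III.** Neither of these holds. Then the winning draw has loss above $y$, hence so do all draws, and generator 1 has fewer than $m_*$ observations.

**(3) Upper bound: Type III steps.** Let $p_m=\pi_{1,m}(\ell\le y)$. At a step where generator 1 has $m$ observations, let $q$ be the conditional probability that all other draws have loss above $y$. A Type III step has conditional probability at most $q$, and generator 1 is picked with conditional probability at least $p_mq$. It is picked at most once while its count is $m$. Given the observation sequences, the expected number of Type III steps at count $m$ is thus at most $1/p_m$.

The relevant counts satisfy $N\le m<\min\{m_*,2T\}$. For $m=0$, we have $p_0\ge\pi(\ell\le\delta)\ge c\delta^{\alpha/2}$. For $m\ge1$, apply Lemma 4 with
$$L_m=C_2\big(k+\log(m+2)\big)\le C\log T.$$
For large $C_2$, the exceptional events of that lemma have total probability at most $C4^{-k}$. On their union we bound the number of steps by $T$. Since $\alpha>2$,
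$$\sum_{m\ge\max\{N,1\}}\Big(\frac{L_m}m\Big)^{\alpha/2}\le C(k+1)^{\alpha/2}\,\frac{\log^{\alpha/2}(N+2)}{(N+1)^{\alpha/2-1}}=C(k+1)^{\alpha/2}\,T\delta_*^{\alpha/2}.$$

**(4) Summation.** Adding the three types and using $3D/2+1\le2D$ gives
$$\mathbb EY_k\le C\Big[\frac{\log^{2D}T}{\delta_k^2}+T4^{-k}+T\Big(\frac{(k+1)\delta_*}{\delta_k}\Big)^{\alpha/2}\Big]\le CT\Big[4^{-k}+\big((k+1)2^{-k}\big)^{\alpha/2}\Big].$$
Since $\alpha>2$, it follows that $\sum_k\delta_k\mathbb EY_k\le C\delta_0T$. Substituting in (9) proves the upper bound. For $\alpha=D\ge5$ and fixed $N$, the term $T^{1-2/D}$ dominates both bounds. $\blacksquare$

### A.5 Proof of Theorem 3: Priors That Ignore the Real Data

By Lebesgue's differentiation theorem for finite measures,
$$\limsup_{\rho\to0}\rho^{-D}\pi(B(\theta_\star,\rho))<\infty$$
for almost every $\theta_\star$. Fix such a point, translate it to $0$, and define $\Lambda_{g,m}$, $M_{g,m}$ and $\mathcal H_g$ with $\alpha=D$. Then $\pi(\ell\le x)\le Cx^{D/2}$. Hence each $\Lambda_{g,m}$ is finite almost surely, and (6) holds.

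**(1) Contraction.** Suppose $\widehat\theta_{g,m}=\eta\in\mathcal K_1$. Apply (2) and (3) to $B(\eta,r_0m^{-1/4})$. This gives
$$\int e^{-\lambda m\,\mathrm{KL}(\eta,\theta)}\pi(d\theta)\ge e^{-C\sqrt m}.$$
Take $u=C_1m^{-1/4}$ with $C_1$ large. If $u\le1$, then (3) gives $\pi_{g,m}(\|\theta-\eta\|>u)\le e^{-\sqrt m}$. By (4),
$$M_{g,m}\le C\big(\|\eta\|^D+m^{-D/4}\big),$$
and this bound is trivial if $u>1$. Thus (7) holds with an extra term $Cm^{-D/4}$, which is summable because $D\ge5$.

**(2) Generator 2 can win.** Work under $\mathbb P_0$. Condition on observation sequences in $\mathcal H_2$, an event of positive probability for large $\kappa$. Let $s_m$ be the probability that generator 2 is not picked when it has $m$ observations and all others have $N$. By (6) and step (1), $\sum_{m\ge N}s_m<\infty$.

Also $s_m<1$ for each $m$. Indeed, let $x$ be a prior median of $\ell$. All posteriors have the same null sets as $\pi$. With positive probability, generator 2 therefore draws a loss at most $x$, all others draw a loss at least $x$, and generator 2 wins any tie.

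Consequently $\prod_{m\ge N}(1-s_m)>0$, and $p=\mathbb P_0(2\text{ wins})>0$.

**(3) Transfer.** Step (2) of Appendix A.3 applies to this $p$. The bracket in (8) gains a term $n^{1-D/4}$, which also tends to zero. Take $\varepsilon=p/2$, $\theta_1=0$ and $\ell(\theta_g)=aT^{-2/D}$ for $g\ne1$. The expected regret is at least $(p/2)\,aT^{-2/D}(T-t_0)$. $\blacksquare$

### A.6 Auxiliary Lemmas

These lemmas concern one generator with true parameter $\theta_1\in\mathcal K$. We omit its index elsewhere.

**Lemma 2 (Concentration of the estimate).** *For $u>0$ and $n\ge1$,*
$$\mathbb P(\exists m\ge n:\|S_m\|\ge mu)\le Ce^{-cn\min\{u^2,u\}}.$$
*For $u\le r_0$, with probability at least $1-Ce^{-cnu^2}$, the estimate $\widehat\theta_m$ exists and lies in $B(\theta_1,u)$ for all $m\ge n$.*

*Proof.* Let $e$ be a signed coordinate vector and $0<s\le r_0$. The logarithm of $\mathbb E\exp(s\langle e,S_1\rangle)$ is $\mathrm{KL}(\theta_1,\theta_1+se)\le Cs^2$. Hence $\exp(s\langle e,S_m\rangle-Cms^2)$ is a nonnegative supermartingale. If $\|S_m\|\ge mu$, then $\langle e,S_m\rangle\ge mu/\sqrt D$ for some $e$. Ville's maximal inequality with $s=c\min\{u,1\}$, and a union bound over $e$, prove the first claim.

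The second follows because $(\nabla A)^{-1}$ has bounded derivative on a neighborhood of the compact set $\nabla A(\mathcal K)$. $\blacksquare$

**Lemma 3 (Posterior bounds).** *Let $\pi$ have order $\alpha$, and suppose that $m\ge1$ and $\widehat\theta_m=\eta\in\mathcal K_1$. Then:*

*(a) $\pi_m(\|\theta-\eta\|>u)\le Ce^{-cmu^2}$ for $0\le u\le1$;*

*(b) $M_m\le C(\|\eta\|^\alpha+m^{-\alpha/2})$;*

*(c) $\Lambda_m\le C\|\eta\|^{-\alpha}$.*

*Proof.* (a) Let $\rho=r_0/\sqrt m$. By (3), the normalizing constant is at least $c\,\pi(B(\eta,\rho))$. Split the exponent in (3) into two equal parts, and sum the second over shells of width $\rho$. The unnormalized mass of $\{\|\theta-\eta\|>u\}$ is then at most
$$e^{-cmu^2}\Big[e^{-cm}+\sum_{j\ge0}e^{-cj^2}\pi\big(B(\eta,(j+1)\rho)\big)\Big].$$
By (5), $\pi(B(\eta,(j+1)\rho))\le C(j+1)^D\pi(B(\eta,\rho))$ and $\pi(B(\eta,\rho))\ge cm^{-D/2}$. So the bracket is at most $C\pi(B(\eta,\rho))$.

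(b) By (4), $\min\{\ell,1\}^{\alpha/2}\le C\|\eta\|^\alpha+C\min\{\|\theta-\eta\|,1\}^\alpha$. Integrate using (a).

(c) Suppose $x\le c_1\|\eta\|^2$ for a small constant $c_1$. By (4), $\{\ell\le x\}\subset B(0,\|\eta\|/2)$, and on this ball $\mathrm{KL}(\eta,\cdot)\ge c\|\eta\|^2$. For a small constant $c_2$, the likelihood there is at most its minimum on $B(\eta,c_2\|\eta\|)$, by (3). Therefore
$$\pi_m(\ell\le x)\le\frac{\pi(\ell\le x)}{\pi(B(\eta,c_2\|\eta\|))}\le C\,\frac{\min\{x,1\}^{\alpha/2}}{\|\eta\|^\alpha}.$$
For $x>c_1\|\eta\|^2$, the last expression is at least one if $C$ is large, because $\|\eta\|$ is bounded. $\blacksquare$

**Lemma 4 (Probability of an optimistic draw).** *Let $\pi$ have order $\alpha$. Let $m\ge1$, $L\ge1$, $\delta>0$ and $p_m=\pi_m(\ell\le\ell(\theta_1)+\delta)$. There is an event $\mathcal G$, determined by the first $m$ observations, such that $\mathbb P(\mathcal G^c)\le Ce^{-cL}$ and*
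$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal G}}{p_m}\Big]\le C\Big[L^{3D/2}+\Big(\frac L{m\delta}\Big)^{\alpha/2}\Big].$$

*Proof.* Put $R=\sqrt{L/m}$. Let $\mathcal B=B(\theta_1,R)$ if $R\le r_0$, and $\mathcal B=\Theta$ otherwise. In both cases $\pi(\mathcal B)\le Cv(\theta_1,R)$. Define
$$\mathcal G=\{\pi_m(\mathcal B)\ge1/2\}\cap\{\|S_m\|\le m(R+R^2)\}.$$
When $R\le r_0$, Lemmas 2 and 3(a) with $u=R/2$ give $\mathbb E\pi_m(\mathcal B^c)\le Ce^{-cL}$. Markov's inequality and the first claim of Lemma 2 then give $\mathbb P(\mathcal G^c)\le Ce^{-cL}$ in both cases.

**(1) A set of optimistic parameters.** For a small constant $c_0$, let
$$\rho=\min\Big\{\frac{r_0}{L\sqrt m},\ c_0\big(\|\theta_1\|+\sqrt\delta\big)\Big\}.$$
Choose a unit vector $e$ with $\nabla\ell(\theta_1)=\|\nabla\ell(\theta_1)\|e$, and put
$$U=\{\theta_1+z:\|z\|\le\rho,\ \langle z,e\rangle\le-\|z\|/2\}.$$
On $U$, Taylor's theorem and (4) give
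$$\ell(\theta_1+z)-\ell(\theta_1)\le-c\|\theta_1\|\|z\|+C\|z\|^2.$$
If $\|\theta_1\|\ge\sqrt\delta$, the right side is nonpositive for small $c_0$. Otherwise it is at most $4Cc_0^2\delta\le\delta$. Hence $p_m\ge\pi_m(U)$.

The set $U$ occupies a fixed fraction of the volume of $B(\theta_1,\rho)$. The density bound used for (5) therefore gives $\pi(U)\ge cv(\theta_1,\rho)$.

**(2) Comparison of posterior masses.** Let $Z_\theta$ be the likelihood ratio of $\theta$ to $\theta_1$ on the $m$ observations. On $\mathcal G$, for $\theta\in U$,
$$\log Z_\theta=\langle\theta-\theta_1,S_m\rangle-m\,\mathrm{KL}(\theta_1,\theta)\ge-m\rho(R+R^2)-Cm\rho^2\ge-C.$$
Also $\mathbb EZ_\theta^\lambda\le1$ for every $\theta$, by Jensen's inequality. Consequently,
$$\mathbb E\frac{\mathbf 1_{\mathcal G}}{p_m}\le2\,\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{\int_{\mathcal B}Z_\theta^\lambda\,d\pi}{\int_UZ_\theta^\lambda\,d\pi}\Big]\le C\frac{\pi(\mathcal B)}{\pi(U)}\le C\frac{v(\theta_1,R)}{v(\theta_1,\rho)}.$$
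If $\rho=r_0/(L\sqrt m)$, the last ratio is at most $(R/\rho)^D\le CL^{3D/2}$. Otherwise $v(\theta_1,\rho)\ge c\rho^\alpha\ge c\delta^{\alpha/2}$, while $v(\theta_1,R)\le R^\alpha=(L/m)^{\alpha/2}$. $\blacksquare$

## B PROOFS IN SECTION 6: IS-BASED SELECTION

### B.1 Proof of Theorem 4: Regret under IS

We verify (P1) and (P2). The observed index $j$ is categorical, so (P1) holds with $D=d-1$ and $\theta_j=\log(p_j/p_d)$. The map $\theta\mapsto p$ is a diffeomorphism onto the open simplex.

By linear independence, $p\mapsto\sum_jp_jq_j$ is injective, and its value has positive coordinates whenever $p$ does. Hence $\log\mathrm{IS}$ is continuous and strictly concave on the closed simplex, with negative definite Hessian in the interior. Its maximizer is interior by assumption and is its only critical point.

At that point, $\ell=0$ and $\nabla_p^2\ell=-\mathrm{IS}\cdot\nabla_p^2\log\mathrm{IS}\succ0$ along the simplex. By compactness of the closed simplex, $\ell$ is bounded away from zero outside each neighborhood of the maximizer. Thus (P2) holds, and Appendices A.1–A.4 and A.6 apply. $\blacksquare$

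## C PROOFS IN SECTION 7: THE EXPLICIT EXAMPLE

### C.1 Proof of Proposition 1: Failure after a Long Burn-In

We use two published facts.

- If $V,W$ are independent $\mathrm{Wishart}_d(I,\nu)$ matrices with $\nu\ge d$, then $\det V/\det(V+W)$ is distributed as $\prod_{i=1}^d\beta_i$, with independent $\beta_i\sim\mathrm{Beta}((\nu-i+1)/2,\nu/2)$ (Anderson, 2003, Theorem 8.4.1).
- If $\beta\sim\mathrm{Beta}(a,b)$, then $\mathbb Ee^{s(\beta-\mathbb E\beta)}\le\exp\big(s^2/(8(a+b+1))\big)$ for all real $s$ (Marchal and Arbel, 2017).

Put
$$\nu=N-1,\qquad\xi=\frac{d-1}{4\nu}\le\frac14,\qquad\sigma^2=\frac4{1+\xi},\qquad p=e^{-\nu d\xi^2/16}.$$
Generator 1 is $\mathcal N(0,\sigma^2I)$ and generator 2 is $\mathcal N(0,\tau^2I)$, where $0<\tau\le\xi/4$ is chosen below.

**(1) The gap.** We have $\mathrm{FD}_1=d-d\sigma(2-\sigma)$, where
$$\sigma(2-\sigma)=\frac{4\xi}{(1+\xi)(1+\sqrt{1+\xi})}\ge\frac{3\xi}2.$$
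Also $\mathrm{FD}_2=d(1-\tau)^2\ge d-d\xi/2$. So $\mathrm{FD}_2-\mathrm{FD}_1\ge d\xi$.

**(2) Draws of generator 1.** After burn-in, its centered scatter matrix is $\sigma^2W$ with $W\sim\mathrm{Wishart}_d(I,\nu)$. The posterior of $\Sigma$ is inverse-Wishart with this scale and $\nu$ degrees of freedom. A draw can therefore be written $\widetilde\Sigma=\sigma^2W^{1/2}V^{-1}W^{1/2}$, with $V$ an independent copy of $W$.

Since
$$\mathbb E\beta_i=\frac{\nu-i+1}{2\nu-i+1}\le\frac12-\frac{i-1}{4\nu},$$
the average $\bar\beta$ has mean at most $1/2-\xi/2$. It is sub-Gaussian with variance proxy at most $1/(2\nu d)$. Thus $\mathbb P(\bar\beta\ge1/2-\xi/4)\le p$.

Apply the AM–GM inequality to the $\beta_i$ and to the eigenvalues of $I+WV^{-1}$. With probability at least $1-p$,
$$1+\frac{\mathrm{Tr}[WV^{-1}]}d\ge\Big(\frac{\det(V+W)}{\det V}\Big)^{1/d}>\frac1{1/2-\xi/4}\ge2+\xi.$$
In that case $\mathrm{Tr}\,\widetilde\Sigma>4d$, and the FD of the draw is at least
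$$\|\widetilde\Sigma^{1/2}-I\|_F^2\ge\Big(\sqrt{\mathrm{Tr}\,\widetilde\Sigma}-\sqrt d\Big)^2>d.$$

**(3) Draws of generator 2.** By scale equivariance, a draw after $m\ge N$ observations has the form $(\tau\mu',\tau^2\Sigma')$, where the law of $(\mu',\Sigma')$ does not depend on $\tau$. Its FD is
$$d-2\tau\,\mathrm{Tr}[\Sigma'^{1/2}]+\tau^2\big(\|\mu'\|^2+\mathrm{Tr}\,\Sigma'\big).$$
This is below $d$ with probability tending to one as $\tau\to0$. Choose $\tau$ so that this probability is at least $1-p$ for each of the finitely many $m\in[N,N+1/p]$.

**(4) Union bound.** The claim is trivial for $T>1/p$. Otherwise, suppose generator 1 is first picked at step $t\le T$. The two counts are then $N$ and $N+t-1$, and the conclusion of step (2) or step (3) must fail for the draws at that step. This has probability at most $2p$. Summing over $t$ gives $2Tp$, and $\nu d\xi^2/16=d(d-1)^2/(256\nu)$. $\blacksquare$
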